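# The Rank and Generic Injectivity of Weighted Fréchet Mean Layers on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—A layer of ManifoldNet replaces multiplication by a weight matrix with a list of weighted Fréchet means (wFMs). In a vector space, the layer forgets exactly the kernel of its weight matrix. We ask what it forgets on a curved space. Suppose that the rows of the weight matrix are distinct, that each has at least three nonzero entries, and that the inputs lie in the usual region of uniqueness of the wFM. We prove that on a Riemannian symmetric space $\mathcal M$ without flat factor, the differential of the layer at almost every input has rank $\dim\mathcal M$ times the size of a largest matching between inputs and outputs. The rank of the weight matrix plays no role. For example, on such a space a periodic box blur with at least three taps and a window smaller than the grid is locally invertible almost everywhere. On spaces of noncompact type we also prove exact recovery. If, in addition, the columns are distinct, each mean has more than $\dim\mathcal M$ arguments, and all inputs can still be matched after any two outputs are deleted, then almost every input is the only preimage of its output. Both proofs apply the Ax–Schanuel theorem to the distances between the inputs and their means.

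**Index Terms**—Weighted Fréchet mean, symmetric spaces, deconvolution, injectivity, Ax–Schanuel theorem

## 1 Introduction

Images whose pixels lie on a manifold are common in computer vision and medical imaging. Diffusion tensors lie in the space $\mathrm{SPD}(n)$ of positive definite matrices, and square roots of densities lie on a sphere. ManifoldNet [1] processes such data with layers $\Phi:\mathcal M^N\to\mathcal M^m$ of the form

$$\Phi(x)_v=y_v=\arg\min_{y\in\mathcal M}\sum_{u=1}^N w_{vu}\operatorname{dist}^2(y,x_u),\tag{1}$$

where $W=(w_{vu})$ is a nonnegative matrix with unit row sums. The authors of [1] ask whether curvature prevents a stack of these layers from collapsing in depth. There is a companion question about a single layer. In a vector space, (1) is the map $x\mapsto Wx$. Box and binomial filters then erase whole frequencies, and a layer whose rows lie on a line segment collapses to two channels, however wide it is. *Does a wFM layer on a curved space lose the same information?*

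We know of no earlier answer. The closest work is [2], where the authors take (1) as the forward operator for deblurring manifold-valued images. They prove that regularized reconstructions exist and give algorithms to compute them, whereas we ask whether the data determine the image. In [3], the author decides when a spherical or hyperbolic triangle is determined by the midpoints of its sides, which is (1) for one invertible $3\times3$ matrix. In [4], the authors design other layers for manifold-valued data that are invertible by construction. For Euclidean networks, injective ReLU layers are characterized in [5], and injectivity for analytic activations and generic parameters is studied in [6].

Generic weights would make our question about rank easy. The differential of (1) at a constant input is $W\otimes\mathrm{Id}$, and the rank of a generic matrix with a given support is its matching number [7]. The difficulty lies with the special matrices, which include the standard smoothing filters.

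Our main tool is the theorem of Ax [8], which was recently applied to attention networks in [9]. Proving independence from singularities is familiar from [10], and our count of transcendence degrees is of the kind used in [11]. The passage from redundant local uniqueness to global uniqueness has an analog in graph rigidity [12].

The contributions of this paper are as follows. (i) We compute the generic rank of (1) on every symmetric space, for every $W$ with distinct rows and at least three nonzero entries per row (Theorem 1). Only the flat factor sees the rank of $W$. (ii) On spaces of noncompact type, we prove that almost every input is determined by its output, provided that the rows and the columns are distinct, the windows are large enough, and any two outputs can be spared (Theorem 2). (iii) We apply both results to periodic convolutions, and give examples that limit how far they can be extended.

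## 2 Information Retained by a wFM Layer

We first describe the differential of a layer (Section 2.1) and show that the distances from the inputs to the outputs are independent (Section 2.2). We then compute the rank (Section 2.3) and prove exact recovery (Section 2.4).

### 2.1 The Layer and Its Differential

**Definition 1 (Admissible weights).** *The* window *of row $v$ is $S_v=\{u:w_{vu}>0\}$, and $E=\{(v,u):u\in S_v\}$ is the set of* edges. *A* matching *is a set of edges no two of which share a row or a column, and $\nu(W)$ is the largest size of a matching. We call $W$* admissible *if its rows are pairwise distinct and every window has at least three elements.*

Let $\mathcal M$ be a Riemannian symmetric space. Inputs range over $\Omega=\mathcal B^N$. If $\mathcal M$ is simply connected and nonpositively curved, we take $\mathcal B=\mathcal M$. Otherwise $\mathcal B$ is an open ball of radius less than $\frac12\min(\operatorname{inj}\mathcal M,\pi/\sqrt\Delta)$, where $\Delta$ bounds the sectional curvature from above. Each mean is then unique, lies in $\mathcal B$, and is a nondegenerate solution of the Karcher equation [13], [14]

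$$\sum_u w_{vu}L_{vu}=0,\qquad L_{vu}=\operatorname{Log}_{y_v}x_u.\tag{2}$$

Hence $\Phi$ is real analytic on $\Omega$. A property is *generic* if it holds outside the zero set of a nonzero analytic function, and therefore almost everywhere.

*Notation.* For the rest of this subsection and in the next, $\mathcal M=G/K$ is irreducible of noncompact type, with $G$ connected, dimension $d$ and rank $l$. We use the standard theory in [15]. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$ with $\mathfrak p=T_o\mathcal M$. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, with simple roots $\alpha_1,\dots,\alpha_l$ and closed Weyl chamber $\mathfrak a^+$.

For $y,p\in\mathcal M$ there is a unique $\kappa(y,p)\in\mathfrak a^+$, the vector-valued distance, such that $\operatorname{Log}_yp=g_*\kappa(y,p)$ for some $g\in G$ with $g\cdot o=y$. The pair is *regular* if all $\alpha_i(\kappa)>0$. In that case $\Theta_{y,p}=g_*|_{\mathfrak a}$ does not depend on $g$, its image is the centralizer of $\operatorname{Log}_yp$ in $T_y\mathcal M$, and

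$$\operatorname{Log}_yp=\Theta_{y,p}\,\kappa(y,p).\tag{3}$$

Both $\kappa$ and $\Theta$ are analytic on regular pairs. The nonregular vectors in $\mathfrak p$ form the zero set of a polynomial and have codimension at least two.

Let $A\ge0$ be the square root of the Jacobi operator $(\operatorname{ad}\operatorname{Log}_yp)^2$ on $T_y\mathcal M$, and let $P$ be parallel transport from $p$ to $y$. The Jacobi equation gives

$$D_p\operatorname{Log}_yp=\frac{A}{\sinh A}P,\qquad \nabla_y\operatorname{Log}_yp=-A\coth A.\tag{4}$$

A subscript $e=(v,u)$ will mean evaluation at $(y_v,x_u)$. Since $A\coth A$ is positive definite, differentiating (2) shows that $D\Phi$ has the same rank as the block matrix $J$ with blocks

$$J_e=w_e\frac{A_e}{\sinh A_e}P_e.\tag{5}$$

This matrix is analytic on all of $\mathcal M^N$.

For each edge, $x\mapsto(y_v,x_u)$ is a submersion, because the derivative of $y_v$ in any other member of its window is invertible. The set $\Omega^\circ$ on which all edges are regular therefore has a complement of codimension at least two. It is open, dense and connected.

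*Algebraic Functions.* We call an analytic function on a connected open subset of $\mathbf R^k$ *algebraic* if it is algebraic over the field of rational functions. Such functions, also called Nash functions, are closed under composition, differentiation and the implicit function theorem [16]. Let $f$ be algebraic, and let $z$ be an analytic map into its domain whose components are algebraically independent over $\mathbf R$. We use two facts.

- **(A1)** If $f(z)\equiv0$, then $f\equiv0$. Otherwise the constant term of the minimal equation of $f$ would be a nonzero polynomial vanishing on $z$.
- **(A2)** Every $\mathbf R$-linear derivation $\partial$ of a field containing $z$ and $f(z)$ satisfies $\partial f(z)=Df(z)[\partial z]$. This follows by differentiating the minimal equation.

We use Iwasawa coordinates on $\mathcal M$. The point $y=na\cdot o$ has coordinates $\log n$ and $\exp\alpha_i(\log a)$, and $(na)_*$ trivializes the tangent bundle. The matrix $g_y=\operatorname{Ad}(na)$ is rational in these coordinates. In the polar decomposition of $g_y^{-1}g_p$, the positive factor is $\exp\operatorname{ad}\operatorname{Log}_yp$ and the orthogonal factor gives $P$. Thus $P$ is algebraic in $(y,p)$. Taking eigenvalues and eigenprojections shows that $\exp\alpha_i(\kappa)$ and $\Theta$ are algebraic on regular pairs.

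### 2.2 Independence of the Distances

For a constant vector $\tau\in\mathfrak a^E$, define $B\tau\in\bigoplus_vT_{y_v}\mathcal M$ on $\Omega^\circ$ by

$$(B\tau)_v=\sum_{u\in S_v}w_{vu}\Theta_{vu}\tau_{vu}.$$

**Lemma 1.** *Let $W$ be admissible.*

*(a) The $l|E|$ functions $\alpha_i(\kappa_e)$ on $\Omega^\circ$ are linearly independent over $\mathbf R$ modulo constants.*

*(b) Suppose that $J$ is generically injective after any one block row is deleted. If $B\tau\in\operatorname{im}J$ on a nonempty open subset of $\Omega^\circ$, then $\tau=0$.*

The proof, in Appendix (a), shows that each distance has a square-root singularity that no other distance can cancel.

Ax's theorem turns linear independence into algebraic independence. It states [8, Theorem 3] that if $f_1,\dots,f_n$ are analytic on a connected open subset of $\mathbf R^k$ and linearly independent over $\mathbf Q$ modulo constants, then

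$$\operatorname{trdeg}\mathbf R(f,\exp f)\ge n+\operatorname{rank}Df.$$

Here the rank is the generic rank, and transcendence degrees are over $\mathbf R$ unless stated otherwise.

**Lemma 2.** *Under the same hypotheses, with $x$ the coordinates on $\mathbf R^k$, we have $\operatorname{trdeg}\mathbf R(x,f,\exp f)\ge k+n$.*

**Proof.** For all but countably many real $c$, the functions $f_i$ and $cx_j$ are independent over $\mathbf Q$ modulo constants. Together with their exponentials, they then have transcendence degree at least $n+2k$. Discard the $k$ functions $\exp(cx_j)$. □

### 2.3 The Rank of a Layer

**Theorem 1.** *Let $\mathcal M$ be a Riemannian symmetric space whose universal cover has a Euclidean factor of dimension $d_0$, and let $W$ be admissible. Then, for generic $x\in\Omega$,*

$$\operatorname{rank}D\Phi(x)=d_0\operatorname{rank}W+(\dim\mathcal M-d_0)\,\nu(W).\tag{6}$$

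**Proof.** *Step 1: Reductions.* By analyticity, the generic rank is determined by the germ of $\Phi$ at a constant input. There we may pass to the universal cover, where means are computed factor by factor. The Euclidean factor contributes $d_0\operatorname{rank}W$.

On an irreducible factor, (2) reads $\sum_uw_{vu}\log(e^{-Y_v}e^{2X_u}e^{-Y_v})=0$ in normal coordinates. This equation defines a holomorphic germ $\mathfrak p_{\mathbf C}^N\to\mathfrak p_{\mathbf C}^m$. Its restrictions to $\mathfrak p^N$ and $(i\mathfrak p)^N$ are the layers of the factor and of its dual, so these have the same generic rank. We may therefore assume that $\mathcal M$ is irreducible of noncompact type.

Put $\nu=\nu(W)$. By König's theorem, some $\nu$ rows and columns cover all edges, so $\operatorname{rank}J\le d\nu$. For the converse, renumber so that $(1,1),\dots,(\nu,\nu)$ is a matching, and delete the other rows. Suppose, for a contradiction, that $\det(J_{vu})_{v,u\le\nu}$ vanishes identically.

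*Step 2: A hyperbolic plane.* We use the principal $\mathfrak{sl}_2$ of [17]. Let $\vartheta$ be the Cartan involution, let $H_i\in\mathfrak a$ be dual to $\alpha_i$, and define $Z\in\mathfrak a$ by $\alpha_i(Z)=1$ for all $i$. Then $Z=\sum c_iH_i$ with all $c_i>0$, since simple roots make non-acute angles. Choose $X_i\in\mathfrak g_{\alpha_i}$ with $[X_i,-\vartheta X_i]=c_iH_i$, and put $X=\sum X_i$. A difference of distinct simple roots is not a root, so $[Z,X]=X$ and $[X,-\vartheta X]=Z$.

It follows that $Z$ and $X-\vartheta X$ span the tangent plane of a totally geodesic hyperbolic plane $\mathsf H$. Scale the metric so that $|Z|=1$. This leaves $\Phi$ unchanged and gives $\mathsf H$ curvature $-1$. Every unit vector $\xi$ tangent to $\mathsf H$ is conjugate to $Z$, so its Jacobi operator in $\mathcal M$ has eigenvalues $j^2$ with $j$ a nonnegative integer. Let $\Pi_j(\xi)$ be the eigenprojections.

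A vector of $\mathfrak p$ that commutes with $Z$ lies in $\mathfrak a$. If it also commutes with $X-\vartheta X$, every simple root vanishes on it, so it is zero. Hence, for linearly independent unit vectors $\xi,r\in T_y\mathsf H$,

$$\operatorname{im}\Pi_0(\xi)\cap\operatorname{im}\Pi_0(r)=0.\tag{7}$$

*Step 3: Freeing the coefficients.* Take $x\in\mathsf H^N$, so that all $y_v\in\mathsf H$, and realize $\mathsf H$ as the hyperboloid in Minkowski 3-space. Put $\theta_e=\operatorname{dist}(y_v,x_u)$ and $a_e=w_e\theta_e/\sinh\theta_e$. Let $\xi_e$ be the direction from $y_v$ to $x_u$. Equations (2) and (5) become

$$y_v=\frac{z_v}{\sqrt{-\langle z_v,z_v\rangle}},\qquad z_v=\sum_ua_{vu}x_u,\tag{8}$$

$$J_e=\Big[w_e\Pi_0(\xi_e)+a_e\sum_{j\ge1}\frac{j\sinh\theta_e}{\sinh j\theta_e}\Pi_j(\xi_e)\Big]P_e.\tag{9}$$

By (8), the functions $y_v$, $\exp\theta_e$ and $\theta_e=a_e\sinh\theta_e/w_e$ are algebraic over $\mathbf R(x,a)$. Lemmas 1(a) and 2, applied to $\mathsf H$, give $\operatorname{trdeg}\mathbf R(x,\theta,\exp\theta)\ge2N+|E|$. So the coordinates of $x$ and the functions $a_e(x)$ are algebraically independent.

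Now let $a\in\mathbf R^E$ be a free variable. Define $y_v$ by (8), obtain $\theta_e,\xi_e,P_e$ from the pair $(y_v,x_u)$, and define $J$ by (9). This makes sense on the open set $\mathcal D$ of pairs $(x,a)$ for which every $z_v$ is future timelike and $y_v\ne x_u$ on every edge.

The set $\mathcal D$ is connected. For each $x$, the timelike condition defines a convex set of vectors $a$ that contains $(1,\dots,1)$. The condition $y_v=x_u$ says that $\sum_{u'\ne u}a_{vu'}x_{u'}\in\mathbf Rx_u$. Then either all the coefficients in this sum vanish, and there are at least two of them, or one point of the window is determined by the remaining variables. So this condition has codimension at least two.

The determinant of Step 1 is algebraic on $\mathcal D$ and vanishes at $(x,a(x))$. By (A1), it vanishes on all of $\mathcal D$.

*Step 4: Degeneration.* Take $x$ with no three points on a geodesic, unit vectors $r_v\in T_{x_v}\mathsf H$, and $\lambda>0$. Using $x_v$ and two other members of $S_v$, choose $a$ so that $z_v=\lambda(x_v+\varepsilon r_v)$. As $\varepsilon\downarrow0$, we have $a_{vv}\to\lambda$, the other coefficients tend to zero, and $y_v\to x_v$. The blocks tend to

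$$J_{vv}=w_{vv}\Pi_0(r_v)+\lambda\big(\mathrm{Id}-\Pi_0(r_v)\big),\qquad J_{vu}=w_{vu}\Pi_0(\xi_{vu})P_{vu}\quad(u\ne v),$$

where $\xi_{vu}$ and $P_{vu}$ now refer to the pair $(x_v,x_u)$. The limiting determinant is zero. By continuity, it is still zero when the $x_u$ are distinct points of one geodesic.

Trivialize by parallel transport along that geodesic, so that $P_{vu}=\mathrm{Id}$ and $\xi_{vu}=\pm\xi$. Take every $r_v$ equal to a vector $r$ at a small nonzero angle to $\xi$. Let $W_1$ and $W_2$ be the diagonal and off-diagonal parts of $(w_{vu})_{v,u\le\nu}$. Let $Q$ be the compression of $\Pi_0(\xi)$ to $\operatorname{im}\Pi_0(r)$, with eigenvalues $q_1,\dots,q_l$. The coefficient of $\lambda^{\nu(d-l)}$ in the determinant is

$$\det(W_1\otimes\mathrm{Id}+W_2\otimes Q)=\prod_{i=1}^l\chi(q_i),\qquad \chi(q)=\det(W_1+qW_2).$$

Since $\chi(0)\ne0$, the polynomial $\chi$ has no root in some interval $(1-\delta,1)$. By (7), every $q_i<1$, and $q_i\to1$ as $r\to\xi$. For a small enough angle the coefficient is therefore nonzero, a contradiction. □

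*Take-Home Message.* Without a flat factor, an admissible layer cannot be collapsed in width. It does not factor through fewer than $\nu(W)$ manifold-valued channels by any $C^1$ maps, even locally, and even if $W$ has rank two.

### 2.4 Exact Recovery of the Input

Full column rank determines an input only among its neighbors. With some redundancy, it is determined among all inputs.

**Theorem 2.** *Let $\mathcal M$ be a symmetric space of noncompact type, and let $d$ be the largest dimension of an irreducible factor. Suppose that*

1) *the rows of $W$ are pairwise distinct, and so are its columns;*
2) *every window has more than $d$ elements;*
3) *after any two rows are deleted, some matching still covers all $N$ columns.*

*Then $\Phi^{-1}(\Phi(x))=\{x\}$ for almost every $x\in\mathcal M^N$.*

Since $d\ge2$, such a matrix is admissible. Means are computed factorwise, so we may assume that $\mathcal M$ is irreducible. Write $\theta_v$ for the list of functions $\alpha_i(\kappa_{vu})$ with $i\le l$ and $u\in S_v$. The following lemma is proved in Appendix (b).

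**Lemma 3.** *Under these hypotheses, the following hold on $\Omega^\circ$.*

*(a) The coordinates of $y_v$ and the functions $\exp\theta_v$ are algebraic over $\mathbf R(x,\theta_v)$.*

*(b) The entries of $(x,\theta_1,\dots,\theta_m)$ are algebraically independent.*

*(c) For each $v$, the entries of $(x,y_v)$ are algebraically independent.*

**Proof of Theorem 2.** Suppose that the conclusion fails. The set $\{(x,x'):x\ne x',\ \Phi(x)=\Phi(x')\}$ is a countable union of analytic submanifolds, and its projection to $x$ is not null. By Sard's theorem, the projection is a submersion at some point of one of them. So there is an analytic map $\sigma$ on an open set $U$ with

$$\Phi\circ\sigma=\Phi,\qquad\sigma(x)\ne x.$$

By Theorem 1, $\Phi$ is generically an immersion, and hence so is $\sigma$. Shrink $U$ to a coordinate ball such that $\sigma$ is a diffeomorphism onto its image and $U,\sigma(U)\subset\Omega^\circ$. A prime will denote composition with $\sigma$. Thus $x'=\sigma(x)$ and $y'=y$, and Lemmas 1(a) and 3 hold for the primed functions as well.

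We work in the fraction field of the analytic functions on $U$. For a set $I$ of rows, let $E_I$ be its set of edges. Let $F_I$ be the relative algebraic closure of $\mathbf R(x,\theta_v:v\in I)$, and let $\Lambda_I$ be the $\mathbf Q$-span of these $\theta_v$ modulo constants. Define $F'_I$ and $\Lambda'_I$ from the primed functions.

*Step 1: If $I$ omits exactly one row, then $\Lambda_I=\Lambda'_I$ and $F_I=F'_I$.* In this step $J$ and $B$ refer to the rows in $I$. By hypothesis 3) and Theorem 1, $J$ is generically injective even after a further row is deleted.

Put $n=l|E_I|$. Both spans have dimension $n$, and both fields have transcendence degree $dN+n$. Let $f_1,\dots,f_k$ be rational combinations of the $\alpha_i(\kappa_e)$, $e\in E_I$, that represent a basis of $\Lambda_I\cap\Lambda'_I$. By Lemma 3(a), the field

$$F_0=\mathbf R\big((y_v)_{v\in I},\,f,\,\exp f\big)$$

lies in $F_I\cap F'_I$. Lemma 2, applied to a basis of $\Lambda_I+\Lambda'_I$, gives

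$$dN+2n-k\le\operatorname{trdeg}(F_IF'_I)\le2(dN+n)-\operatorname{trdeg}F_0.$$

Hence $\operatorname{trdeg}(F_I/F_0)\ge n-k$. Equivalently, the derivations of $F_I$ that vanish on $F_0$ form an $F_I$-vector space of dimension at least $n-k$.

The $f_j$ are linear forms in $(\kappa_e)\in\mathfrak a^{E_I}$. Let $T$ be their common kernel, which has dimension $n-k$. For a derivation $\partial$ as above, define $\tau(\partial)$ by

$$\alpha_i(\tau(\partial)_e)=\partial\alpha_i(\kappa_e)-\frac{\partial\exp\alpha_i(\kappa_e)}{\exp\alpha_i(\kappa_e)}.\tag{10}$$

Since $\partial$ kills $f$ and $\exp f$, we have $\tau(\partial)\in F_I\otimes T$. Since it kills $y_v$, (A2) gives

$$\partial\Theta_e=D_p\Theta_e[\partial x_u],\qquad \partial\kappa_e=D_p\kappa_e[\partial x_u]+\tau(\partial)_e.$$

Applying $\partial$ to (2), written by means of (3), we obtain

$$J\,\partial x+B\,\tau(\partial)=0.\tag{11}$$

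If $\tau(\partial)=0$, then $\partial x=0$ by (11). It follows that $\partial\kappa_e=0$ for all $e\in E_I$, so $\partial=0$. The linear map $\partial\mapsto\tau(\partial)$ is thus injective. By the dimension count it is onto $F_I\otimes T$, and $\operatorname{trdeg}(F_I/F_0)=n-k$.

In particular, (11) shows that every constant $\tau\in T$ satisfies $B\tau\in\operatorname{im}J$ on a dense open subset of $U$. Lemma 1(b) gives $T=0$, so $k=n$ and $\Lambda_I=\Lambda'_I$. Moreover, $F_0$ has transcendence degree $dN+n$, so $F_I$ and $F'_I$ both equal its relative algebraic closure.

*Step 2: The map $\sigma$ is algebraic.* By Step 1, the coordinates of $x'$ lie in $F_I$ for every $I$ that omits one row. By Lemma 3(b), their minimal polynomials over $\mathbf R(x,\theta_1,\dots,\theta_m)$ therefore involve none of the $\theta_v$. So $\sigma$ is algebraic.

The spaces $\Lambda_{\{v\}}$ form a direct sum, as do their primed versions. Intersecting the equalities of Step 1 over the sets $I$ that contain $v$ gives

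$$\Lambda_{\{v\}}=\Lambda'_{\{v\}}.\tag{12}$$

*Step 3: The map $\sigma$ is a permutation.* Fix an input $u$ and a row $v$ with $u\in S_v$. By (12), there are rational numbers $q_{iju'}$ and real numbers $c_i$ such that, for every $i$,

$$\alpha_i(\kappa(y,x_u))=c_i+\sum_{j}\sum_{u'\in S_v}q_{iju'}\,\alpha_j(\kappa(y,x'_{u'}))\tag{13}$$

when $y=y_v(x)$. After exponentiation, both sides are algebraic functions of $(x,y)$ on the connected subset of $U\times\mathcal M$ where all the pairs involved are regular. By Lemma 3(c) and (A1), equation (13) holds on that whole set. By continuity, it holds on $U\times\mathcal M$.

Fix $x\in U$, and suppose that $x_u$ differs from all the points $p=x'_{u'}$. We find a point $y$ such that $(y,x_u)$ is not regular while every $(y,p)$ is regular. Move $x_u$ to $o$, fix a root $\alpha$, and consider the points $y=g\cdot\operatorname{Exp}_o\eta$ with $(g,\eta)\in K\times\ker\alpha$. None of them forms a regular pair with $o$.

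Given $p\ne o$, write $p=g\cdot\operatorname{Exp}_o\mu$ with $g\in K$, $\mu\in\mathfrak a$ and $\alpha(\mu)\ne0$. This is possible because the Weyl group acts irreducibly on $\mathfrak a$. For generic $\eta\in\ker\alpha$ the vector $\mu-\eta$ is regular, and then so is $(y,p)$. Regularity of $(y,p)$ is the nonvanishing of an analytic function on the connected manifold $K\times\ker\alpha$. Hence one choice of $(g,\eta)$ works for all of the finitely many points $p$.

At this $y$ the right side of (13) is analytic for every $i$, so $\kappa(\cdot,x_u)$ is differentiable there. But on a flat through $y$ and $x_u$, that function is the folding map onto the Weyl chamber, which is not differentiable on a wall. This contradiction shows that every $x_u$ occurs among the entries of $x'$.

Near a point of $U$ with distinct entries, $\sigma$ is therefore a fixed permutation of the entries. By analyticity, $\Phi$ is invariant under this permutation on all of $\mathcal M^N$. On a geodesic, $\Phi$ is multiplication by $W$, whose columns are distinct. So the permutation is the identity, contrary to $\sigma(x)\ne x$. □

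*Take-Home Message.* Let $\mathcal M$ be of noncompact type and let $N>\dim\mathcal M$. Any $N+2$ means with distinct positive weight vectors determine almost every configuration of $N$ points, provided that no two points receive the same weight in all of them. The weight vectors may all lie on one line.

## 3 Consequences for the Architecture

### 3.1 ManifoldConv

Consider images on a periodic grid $\mathbf Z_{n_1}\times\dots\times\mathbf Z_{n_k}$ with $N$ pixels. Fix a rectangular window that is shorter than the grid in every direction. A *kernel* $w$ is positive on this window, zero elsewhere, and sums to one. The stride-one ManifoldConv layer of [1] is (1) with $w_{vu}=w(u-v)$.

**Corollary 1.** *Let $\mathcal M$ be a symmetric space without flat factor, and let the window have at least three pixels. For every kernel, single-channel ManifoldConv is a local diffeomorphism at almost every image in $\Omega$. So is every finite stack of such layers.*

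**Proof.** The rows have distinct supports, and any fixed offset in the window defines a perfect matching. Theorem 1 gives the first claim. Each layer maps $\Omega$ into itself and, by the first claim, pulls back null sets to null sets. This gives the second. □

**Corollary 2.** *Let $\mathcal M$ be of noncompact type, and let the window have more than $\dim\mathcal M$ pixels. For any two different kernels, almost every image is determined by its two convolutions.*

**Proof.** Hypotheses 1) and 2) of Theorem 2 are immediate. If two rows of one channel are deleted, use a perfect matching of the other channel. If one row of each is deleted, use a perfect matching of the first. This leaves one pixel unmatched, and that pixel lies in at least two surviving windows of the second channel. □

### 3.2 An Example With a Flat Factor: $\mathcal M=\mathrm{SPD}(n)$

For $n\ge2$, the $\mathrm{GL}(n)$-invariant metric splits $\mathrm{SPD}(n)$ into a line, with coordinate $\log\det$, and the irreducible space of matrices of determinant one. By Theorem 1, a convolution with at least three taps generically loses exactly one dimension for each zero of the discrete Fourier transform $\hat w$. With the flat log-Euclidean metric, it loses $n(n+1)/2$ dimensions for each zero.

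If the window has at least $n(n+1)/2$ pixels, two different kernels determine all the matrices $X_u/(\det X_u)^{1/n}$ for almost every image. They determine almost every image completely if and only if their transforms have no common zero.

For example, take diffusion tensors on a two-dimensional grid whose sides are divisible by six. The $3\times3$ box and binomial filters both annihilate the frequency $(2\pi/3,\pi)$. With log-Euclidean averaging, this frequency is lost in all six tensor components. With the invariant metric, it is almost surely lost only in the determinant.

### 3.3 Constant Curvature Examples

Corollary 1 applies to spheres of dimension at least two. In particular it covers square-root densities, since the positive orthant lies in a ball of radius less than $\pi/2$.

Hyperbolic 3-space shows that windows of size two must be excluded. On a cycle of even length $N\ge4$, let $y_v$ be the midpoint of $x_v$ and $x_{v+1}$. The rows are distinct and $\nu(W)=N$. Following the reflection argument of [3], note that the point reflection in $y_v$ sends $x_v$ to $x_{v+1}$. The composite of the $N$ reflections fixes $x_1$ and preserves orientation, so it fixes a geodesic through $x_1$ pointwise. Sliding $x_1$ along this geodesic gives a curve of inputs with the same output. Thus (6) fails at every input.

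## 4 Discussion and Conclusion

For admissible weights, a wFM layer behaves on the curved factors of a symmetric space as though its weights were generic: its rank depends only on which inputs feed which outputs. On spaces of noncompact type, under the hypotheses of Theorem 2, it determines almost every input exactly.

These results have limits. When $W$ has a kernel, "almost every" cannot be replaced by "every", because the layer is linear on inputs lying on a geodesic. We give no stability estimate, and the singular values that curvature restores tend to zero as an image approaches a constant. The theorems concern the exact wFM and do not cover the recursive estimator of [1]. We have not determined whether Theorem 2 holds with one spare output in place of two, with windows of size three in every dimension, or on spaces of compact type.

## Appendix

### (a) Proof of Lemma 1

Fix an edge $e_0=(v_0,u)$ and a simple root $\alpha$. Let $h\in\mathfrak a$ be the unit normal to $\ker\alpha$ with $\alpha(h)>0$. As $\alpha$ varies, these vectors span $\mathfrak a$.

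*A singular input.* Identify the flat $\operatorname{Exp}_o\mathfrak a$ with $\mathfrak a$. For an input $s\in\mathfrak a^N$ we have $L_{vu'}=s_{u'}-(Ws)_v=:\ell_{vu'}(s)$. This linear form has one positive coefficient, at $u'$, and at least two negative ones. Let $C$ be the set of edges whose forms are proportional to $\ell_{e_0}$. By the sign pattern, these are edges $(v,u)$ with the same $u$, whose rows are

$$w_v=\frac{t_v\delta_u+q}{1+t_v}$$

for one probability vector $q$ with $q_u=0$. Here $\delta_u$ is the $u$th standard basis vector. The numbers $t_v>0$ are distinct because the rows are.

Choose $s$ so that $\ell_{e_0}(s)$ lies in the relative interior of the wall $\mathfrak a^+\cap\ker\alpha$, while $\ell_e(s)$ is regular for every $e\notin C$. This is possible because, for $e\notin C$ and any root $\beta$, the functional $\beta\circ\ell_e$ is not proportional to $\alpha\circ\ell_{e_0}$. Then $\kappa_e$ and $\Theta_e$ are analytic near $s$ for $e\notin C$.

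*The local form.* Let $\mathfrak q=\mathbf Rh\oplus\mathfrak p_\alpha\oplus\mathfrak p_{2\alpha}$, where $\mathfrak p_\beta=\mathfrak p\cap(\mathfrak g_\beta\oplus\mathfrak g_{-\beta})$. For $e\in C$, the centralizer of $\ell_e(s)$ in $\mathfrak p$ is $\ker\alpha\oplus\mathfrak q$, and it is complementary to $[\mathfrak k,\ell_e(s)]$. Transport $L_e$ to $o$ along the geodesic from $y_v$. By the inverse function theorem, for $x$ near $s$,

$$L_e=\operatorname{Ad}(k_e)(\eta_e+\zeta_e),$$

where $k_e\in K$, $\eta_e\in\ker\alpha$ and $\zeta_e\in\mathfrak q$ are analytic in $x$, and $\zeta_e(s)=0$.

The space $\mathfrak q$ is tangent to a rank-one symmetric subspace whose isotropy group fixes $\ker\alpha$ and is transitive on the unit sphere of $\mathfrak q$. Writing $\rho_e=|\zeta_e|$, we therefore have, on $\Omega^\circ$ near $s$,

$$\kappa_e=\eta_e+\rho_eh,\qquad \Theta_e\tau_e=\operatorname{Ad}(k_e)\Big(\tau_e-\langle\tau_e,h\rangle h+\langle\tau_e,h\rangle\frac{\zeta_e}{\rho_e}\Big).\tag{14}$$

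*The square roots are independent.* Each $\rho_e^2$ belongs to the ring $\mathcal O$ of real analytic germs at $s$, which is a unique factorization domain. Choose a unit vector $\xi\in\mathfrak p_\alpha$. The subspace $\ker\alpha\oplus\mathbf Rh\oplus\mathbf R\xi$ is tangent to a totally geodesic product of a flat and a hyperbolic plane. For inputs near $s$ in this product, $\rho_e$ is the distance between the hyperbolic components of $y_v$ and $x_u$. These components coincide at $s$.

Move $x_u$ alone by $\varepsilon=\varepsilon_1h+\varepsilon_2\xi$. By (2) and (4), the first-order displacement $\dot y$ of $y_v$ satisfies

$$t_v(\varepsilon-\dot y)=\operatorname{diag}(1,\gamma)\,\dot y,\qquad \gamma=\sum_{u':\,q_{u'}>0}q_{u'}\,b_{u'}\coth b_{u'},$$

where $b_{u'}=\alpha(s_{u'}-s_u)=\alpha(\ell_{v_0u'}(s))\ne0$. Thus $\gamma>1$, and $\gamma$ does not depend on $v$. It follows that

$$\rho_e^2=\frac{\varepsilon_1^2}{(1+t_v)^2}+\frac{\gamma^2\varepsilon_2^2}{(\gamma+t_v)^2}+O(|\varepsilon|^3).$$

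The ratio $\gamma(1+t)/(\gamma+t)$ is strictly increasing in $t$. So the quadratic parts of the germs $\rho_e^2$, $e\in C$, are pairwise nonproportional. They are positive semidefinite of rank at least two, so none is a product of real linear forms. The $\rho_e^2$ are consequently pairwise nonassociate primes of $\mathcal O$.

Small balls around $s$ meet $\Omega^\circ$ in connected sets, so the $\rho_e$ lie in a field of germs containing $\mathcal O$. Square roots of distinct square classes are linearly independent. Hence $1$ and the $\rho_e$, $e\in C$, are linearly independent over $\mathcal O$. The same holds for $1$ and the $1/\rho_e$.

*Part (a).* Suppose that $\sum_e\langle\lambda_e,\kappa_e\rangle$ is constant, with $\lambda_e\in\mathfrak a$. By (14), $\sum_{e\in C}\langle\lambda_e,h\rangle\rho_e\in\mathcal O$. Hence $\langle\lambda_{e_0},h\rangle=0$. Since $e_0$ and $\alpha$ were arbitrary, every $\lambda_e$ vanishes.

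*Part (b).* All minors of order $dN+1$ of $[\,J\mid B\tau\,]$ vanish on an open set, and hence on the connected set $\Omega^\circ$. By (14), near $s$,

$$B\tau=b+\sum_{e\in C}\langle\tau_e,h\rangle\frac{n_e}{\rho_e}.$$

Here $b$ is analytic, and $n_e$ is the analytic vector with $w_e\operatorname{Ad}(k_e)\zeta_e$ in the block row of $e$ and zeros elsewhere.

Suppose that $\langle\tau_{e_0},h\rangle\ne0$. The minors are linear in the last column, so the independence just proved shows that all minors of order $dN+1$ of $[\,J\mid n_{e_0}]$ vanish near $s$. At a generic point near $s$, where $J$ is injective, we get $n_{e_0}=J\dot x$ for some $\dot x$. Deleting block row $v_0$ gives $\dot x=0$. This contradicts $|n_{e_0}|=w_{e_0}\rho_{e_0}>0$. Hence $\langle\tau_{e_0},h\rangle=0$ for all $e_0$ and $\alpha$, and $\tau=0$. □

### (b) Proof of Lemma 3

Fix $v$. Since $|S_v|>d$, there are vectors $L_{vu}$ that span a tangent space and satisfy (2). Their exponentials form an input with that mean. By analyticity, the $L_{vu}$ span $T_{y_v}\mathcal M$ for generic $x$. Near such an $x\in\Omega^\circ$, consider the algebraic map

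$$\Psi(y;x,t)=\sum_{u\in S_v}w_{vu}\Theta_{y,x_u}t_u,\qquad t\in\mathfrak a^{S_v}.$$

It vanishes at $y=y_v$ and $t=\kappa_v:=(\kappa_{vu})_u$. There $D_t\Psi$ is onto, since its image contains every $L_{vu}$.

Let $\Pi_u$ be the orthogonal projection onto $\ker A_{vu}=\operatorname{im}\Theta_{vu}$. Since $\Theta_{vu}D_y\kappa_{vu}=-\Pi_u$, equations (3) and (4) give

$$-D_y\Psi=\sum_uw_{vu}\,(A_{vu}\coth A_{vu}-\Pi_u).$$

Each summand is positive semidefinite, and its kernel is the centralizer of $L_{vu}$. No nonzero vector centralizes the whole tangent space, so the sum is invertible. By the implicit function theorem, locally $y_v=Y(x,\kappa_v)$, where $Y$ is algebraic and $D_tY$ is onto.

This proves (a), since $\exp\theta_v$ is algebraic in $(y_v,x)$ and algebraic relations extend over the connected set $\Omega^\circ$. Part (b) follows from (a) and Lemmas 1(a) and 2.

For (c), suppose that a polynomial $R$ satisfies $R(x,y_v)\equiv0$. By (b) and (A1), $R(x,Y(x,t))\equiv0$. The map $(x,t)\mapsto(x,Y(x,t))$ is a submersion, so $R=0$. □

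## References

[1] R. Chakraborty, J. Bouza, J. H. Manton, and B. C. Vemuri, "ManifoldNet: A deep neural network for manifold-valued data with applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, no. 2, 2022.

[2] M. Storath and A. Weinmann, "Variational regularization of inverse problems for manifold-valued data," 2018, *arXiv:1804.10432*.

[3] G. M. Tuynman, "Areas of spherical and hyperbolic triangles in terms of their midpoints," 2013, *arXiv:1307.2567*.

[4] X. Zhen, R. Chakraborty, L. Yang, and V. Singh, "Flow-based generative models for learning manifold to manifold mappings," in *Proc. AAAI Conf. Artif. Intell.*, 2021.

[5] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop, "Globally injective ReLU networks," *J. Mach. Learn. Res.*, vol. 23, 2022.

[6] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," 2023, *arXiv:2306.06529*.

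[7] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, pp. 241–245, 1967.

[8] J. Ax, "On Schanuel's conjectures," *Ann. Math.*, vol. 93, pp. 252–268, 1971.

[9] S. Marcotte and J. Bruna, "Universal interpolation for deep residual self-attention networks," 2026, *arXiv:2610.01981*.

[10] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, pp. 507–555, 1994.

[11] B. Zilber, "Exponential sums equations and the Schanuel conjecture," *J. London Math. Soc.*, vol. 65, pp. 27–44, 2002.

[12] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, pp. 123–140, 2015.

[13] H. Karcher, "Riemannian center of mass and mollifier smoothing," *Comm. Pure Appl. Math.*, vol. 30, pp. 509–541, 1977.

[14] B. Afsari, R. Tron, and R. Vidal, "On the convergence of gradient descent for finding the Riemannian center of mass," *SIAM J. Control Optim.*, vol. 51, pp. 2230–2260, 2013.

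[15] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] B. Kostant and S. Rallis, "Orbits and representations associated with symmetric spaces," *Amer. J. Math.*, vol. 93, pp. 753–809, 1971.
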